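# LP rounding for the generalized traveling salesman path problem: ratio 3/2, and less unless the endpoint distance is near half the LP value

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized traveling salesman path problem asks for a cheapest Hamiltonian $s$-$t$ path, under metric costs $c$, that contains a prescribed set of edges. Sun, Gutin, Li, Shi and Zhang rounded its linear relaxation within the factor $\frac{1+\sqrt5}{2}$. We give a randomized polynomial-time algorithm whose expected cost is at most $\frac32\mathrm{LP}$, where $\mathrm{LP}$ is the value of the relaxation. This factor is best possible, but we show that it is needed only when $c(s,t)$ is close to $\mathrm{LP}/2$. For every fixed $\zeta>0$ there is an $\varepsilon>0$ such that expected cost $(\frac32-\varepsilon)\mathrm{LP}$ is achieved in polynomial time on all instances with $|c(s,t)-\mathrm{LP}/2|\ge\zeta\,\mathrm{LP}$. Without prescribed edges, this strengthens Li's recent theorem that the integrality gap of path TSP is $\frac32$. Our $\varepsilon$ is extremely small and does not improve the best known ratio for metric TSP.

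**Keywords:** TSP, Generalized traveling salesman path problem, Integrality gap, LP rounding

## 1. Introduction

In the metric traveling salesman problem (TSP) one looks for a cheapest Hamiltonian cycle. The algorithm of Christofides and Serdyukov has ratio $\frac32$, and Wolsey [20] showed that this also holds against the subtour relaxation. Karlin, Klein and Oveis Gharan [6] lowered the bound against the relaxation by a tiny constant.

For Hamiltonian paths with given endpoints, An, Kleinberg and Shmoys [1] obtained the ratio $\frac{1+\sqrt5}{2}$ against the relaxation, and Sebő and van Zuylen [16] obtained $\frac32+\frac1{34}$. Recently Li [10] reached $\frac32$, which matches the known lower bound. Against the optimum, Zenklusen [21] achieved $\frac32$, and the reduction of Traub, Vygen and Zenklusen [19] from paths to cycles now gives slightly less.

Sun, Gutin, Li, Shi and Zhang [17] introduced the generalized traveling salesman path problem (GTSPP), in which the path must also traverse given edges. They proved the ratio $\frac{1+\sqrt5}{2}$ against their relaxation. Required edges can be simulated by subdividing them finely [8, 11]. The results above therefore imply ratios arbitrarily close to $\frac32$ against this relaxation, and slightly below $\frac32$ against the optimum. They do not tell us on which instances the relaxation really loses the factor $\frac32$.

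We prove two results. Theorem 7 gives expected cost at most $\frac32\mathrm{LP}$ on every instance, which is a modest extension of [10]. Our main result, Theorem 15, gives expected cost at most $(\frac32-\varepsilon(\zeta))\mathrm{LP}$ whenever $|c(s,t)-\mathrm{LP}/2|\ge\zeta\,\mathrm{LP}$, for any fixed $\zeta>0$. The exception cannot be removed, since an instance with $c(s,t)=\mathrm{LP}/2$ has optimum $\frac32\mathrm{LP}$.

Two ranges of Theorem 15 were known for path TSP. For $c(s,t)>\mathrm{LP}/2$ it suffices to double a tree, as observed in [16]. If $c(s,t)/\mathrm{LP}$ is below a tiny constant, one can apply [6]. To our knowledge the whole range in between is new for general metrics, even without required edges. For graph metrics, Traub and Vygen [18] beat $\frac32$ against the relaxation when $s$ and $t$ are close.

The proof has two parts. We first raise the LP solution so that every cut has value at least 2. If the raise is expensive, we gain by a variant of Li's algorithm. Its raising rule, blocks, sampling and reconnection argument are from [10]. We add the treatment of required edges and the observation that ignoring small raises leaves a strict surplus.

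If the raise is cheap, we may assume that a minimum spanning tree costs almost as much as the LP solution. Then either many tree edges can be deleted at a profit, or the LP solution looks like a union of paths at most cost scales and admits a cheaper parity correction. Letting the parity correction replace tree edges is an idea of [12, 16]. The distinction between fractional and nearly integral solutions, with weight $\frac13$ on tree edges in the latter case, comes from [14]. Hierarchies of nearly tight sets are central in [6], and Markov chains on such hierarchies appear in [5].

Section 2 gives the relaxation and the tools we cite. Section 3 proves the ratio $\frac32$ and handles expensive raises. Section 4 handles cheap raises and proves the main theorem. Section 5 concludes.

## 2. Preliminaries

We use the normal form of [17, Section 2]. The graph $G=(V,E)$ is complete, the costs $c\ge0$ are metric, and the required edges $E'$ form a matching that covers neither $s$ nor $t$. A solution is a Hamiltonian $s$-$t$ path containing $E'$. We write $\delta(U)$ for the edges leaving $U$, $E(U)$ for those inside $U$, and $c(z)=\sum_e c_ez_e$. The relaxation is

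$$
\begin{aligned}
\min\ & c(x)\\
\text{s.t. } & x(\delta(U))\ge1 && \text{if } |U\cap\{s,t\}|=1,\\
& x(\delta(U))\ge2 && \text{for all other } \emptyset\ne U\subsetneq V,\\
& x(\delta(v))=2 && \text{for } v\ne s,t,\\
& x(\delta(s))=x(\delta(t))=1,\\
& x_e=1\ \ (e\in E'),\qquad x\ge0.
\end{aligned}\tag{1}
$$

Fix an optimal $x$ and put $\mathrm{LP}=c(x)$. The vector $x$ is a convex combination of spanning trees, all of which contain $E'$ [17, Lemmas 5 and 6]. A cut is *narrow* if its $x$-value is below 2. The narrow cuts separate $s$ from $t$, and their $s$-sides form a chain [1].

**Definition 1.** A *$Q$-join* is an edge set whose set of odd-degree vertices is $Q$. A *tour* is a connected spanning multigraph whose odd-degree vertices are $s$ and $t$. A *parity correction* for $F$ is an $(\mathrm{odd}(F)\triangle\{s,t\})$-join.

**Lemma 2.** A tour containing $E'$ can be turned into a solution of no greater cost.

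*Proof.* Take an Euler trail from $s$ to $t$. Keep its first and last vertex, one traversal of each required edge, and one visit to each remaining vertex. Every vertex is kept exactly once, because $E'$ is a matching that misses $s$ and $t$. Shortcut the rest. □

We use the following published results.

* **(F1)** [3, 4] If $z\ge0$ and $z(\delta(U))\ge1$ whenever $|U\cap Q|$ is odd, one can sample in polynomial time a $Q$-join that contains each edge $e$ with probability at most $z_e$.
* **(F2)** [10, Lemma 5.1] Let $y\in[0,1]^E$ have value at least 2 on every cut of a multigraph, let $|Q|$ be even, and fix a cut $C$. Some random $Q$-join contains each $e$ with probability at most $y_e/2$ and meets $C$ with probability at least $\frac12$.
* **(F3)** [2] For $x$ in the spanning tree polytope, one can sample in polynomial time a spanning tree with marginals $x$ that contains two distinct edges $e,f$ with probability at most $x_ex_f$.
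* **(F4)** [7] A connected simple graph on $k$ vertices with minimum degree at least 3 has a spanning tree with at least $k/4$ leaves. It can be found greedily in polynomial time.
* **(F5)** [13] The cuts within a fixed factor of a positive minimum cut can be listed in polynomial time.

The distribution in (F2) can be computed by the ellipsoid method [4]. Indeed, dual separation only asks for a cheapest $Q$-join and, for each $e\in C$, a cheapest $Q$-join containing $e$.

Put $\tilde c_e=0$ for $e\in E'$ and $\tilde c_e=c_e$ otherwise. Let $\prec$ order the edges by nondecreasing $\tilde c$, with $E'$ first. Following [10], start with $u=0$ and process the edges in decreasing order. Give $u_e$ the least nonnegative value for which every narrow cut with first edge $e$ has $(x+u)$-value at least 2. Put $y=x+u$.

**Lemma 3.** Every cut has $y$-value at least 2. If $u_e>0$, then $e$ is the first edge of a narrow cut $C_e$ with $y(C_e)=2$ and $u(C_e)\le1$. Moreover, $\sum_{e:u_e>0}c_e\le\mathrm{LP}$.

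*Proof.* The first claim holds by construction. Let $C_e$ be a cut that determines $u_e$. Edges processed later do not belong to it, so $y(C_e)=2$, and $x(C_e)\ge1$ gives $u(C_e)\le 1$. The first edge of a cut belongs to Kruskal's tree for $\prec$. This is a cheapest spanning tree containing $E'$, so it costs at most $\mathrm{LP}$. □

## 3. Algorithm and analysis

### 3.1. An approximation algorithm for GTSPP

Fix $\tau\in[0,1)$ and call $e$ *active* if $u_e>\tau$. The cuts $C_e$ of the active edges are the *boundary cuts*. They divide $V$ into consecutive *blocks* $A_0\ni s,\dots,A_k\ni t$. The blocks other than $A_0$ and $A_k$ are *interior*. Let $O$ be the set of edges between different blocks.

Contract the blocks, take Kruskal's tree for $\prec$, and root it at $A_0$. This *block tree* contains every active edge. Let $e_A$ be the edge from $A\neq A_0$ to its parent.

The forest $F$ below has at most two components in each block $A$. We write $A^0$ for the one containing the end of $e_A$, or containing $s$ if $A=A_0$. The other one, if it exists, is $A^1$.

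**Algorithm 1**

1. Compute $x$, $u$, the blocks and the block tree.
2. Sample a spanning tree with marginals $x$ that has at most two components in each block. Delete its edges in $O$, and call the resulting forest $F$.
3. Sample a parity correction $J$ for $F$ as in Lemma 4.
4. Add to $F+J$ two copies of each missing required edge. Then add two copies of a cheapest edge set that makes the graph connected.
5. Output the path given by Lemma 2.

**Lemma 4.** Step 2 can be carried out in polynomial time. Given $F$, one can sample $J$ in polynomial time so that:

1. each $e$ is used at most $y_e/2$ times in expectation, and each $e\in O$ is used with probability exactly $y_e/2$;
2. $J$ has exactly one edge in each boundary cut;
3. $J$ meets each $\delta(A^1)$ with probability at least $\frac12$.

*Proof.* If there is only one block, use (F1). Otherwise put $r_A=|A|-1-x(E(A))$. The degree constraints give $r_A=x(\delta(A))/2-1$ for interior blocks and $r_A=(x(\delta(A))-1)/2$ for the two end blocks. Thus $r_A\le1$.

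On the complement of a spanning tree, the conditions that the tree has at least $|A|-2$ edges in each $E(A)$ define a partition matroid. Intersecting it with the cographic matroid gives an integral polytope [15]. Hence $x$ decomposes into trees as required, and $F$ has $1+r_A$ components in $A$ on average.

For each block $A$, contract the blocks before it to one vertex and those after it to another. Split every edge into two copies with values $x_e$ and $u_e$. Apply (F2) to the parity requirement in this graph, with $C=\delta(A^1)$ if $A^1$ exists.

A boundary cut separates $s$ from $t$ and misses $F$, so the local join must cross it. Since the cut has value 2, the join crosses it exactly once, and uses each edge copy in it with probability exactly half its value. The local joins of neighboring blocks therefore have the same distribution on their common cut. Sample them from left to right so that they agree there, and let $J$ be their union. □

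### 3.2. Analysis of the approximation ratio

Let $\kappa(H)$ be the least $\tilde c$-cost of making $H$ connected. Put $w_A=u(\delta(A))/2$ for interior blocks, and $w_{A_k}=(1+u(\delta(A_k)))/2$.

**Lemma 5.** $\displaystyle 2\,\mathbb E[\kappa(F\cup J)]\le\sum_{e\in O}\tilde c_ex_e-\sum_{A\ne A_0}\tilde c(e_A)\,w_A$.

*Proof.* A component of $F+J$ that does not contain $s$ has only even degrees, so it crosses each cut an even number of times. By Lemma 4(2), all edges of $J\cap O$ thus lie in the component of $s$.

Say that $J$ *visits* $A$ if it meets $\delta(A)$. An interior block is visited with probability $y(\delta(A))/4$, and $A_k$ is always visited. In both cases
$$2\Pr[J\text{ visits }A]=1+r_A+w_A.\tag2$$

Order the components of $F$ so that parent blocks precede their children and $A^0$ precedes $A^1$. Fix $h>0$ and let $H=\{e:\tilde c_e<h\}$. A component of $F$ other than $A_0^0$ is a *leader* if $F\cup H$ does not connect it to an earlier one. Let $R_A$ be the number of leaders in $A$. Let $D_A$ be the number of them that $F\cup J\cup H$ connects to an earlier component.

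Call $A\ne A_0$ *top* if $\tilde c(e_A)\ge h$. If $A$ is not top, only $A^1$ can be a leader. It becomes connected to $A^0$ or to $s$ when $J$ meets $\delta(A^1)$. Hence $\mathbb E[R_A-2D_A]\le0$.

If $A$ is top, no edge of $H$ leaves the union of $A$ and its descendants. So $A^0$ is a leader, and $A^1$ is either a leader or connected to $A^0$ by $F\cup H$. A visit therefore gives $D_A\ge1$, and (2) yields $\mathbb E[R_A-2D_A]\le-w_A$.

The graphs $F\cup H$ and $F\cup J\cup H$ have $1+\sum R_A$ and $1+\sum(R_A-D_A)$ components, respectively. Integrating over $h$ gives
$$2\,\mathbb E[\kappa(F\cup J)]\le\mathbb E[\kappa(F)]-\sum_{A\ne A_0}\tilde c(e_A)w_A.$$
Finally, the deleted tree edges reconnect $F$, so $\mathbb E[\kappa(F)]\le\sum_{e\in O}\tilde c_ex_e$. □

**Lemma 6.** For $\tau<\sigma\le1$,
$$\sum_{A\ne A_0}\tilde c(e_A)w_A\ \ge\ \frac12\sum_{u_e>\tau}\tilde c_eu_e+\frac{\tau\sigma}8\sum_{u_e\ge\sigma}\tilde c_e .$$

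*Proof.* Let an interior block $A$ lie between $C_e$ and $C_f$, where $e\prec f$. Then $e\notin C_f$, so $e\in\delta(A)$. Call $A$ *plain* if $e_A$ is the only active edge in $\delta(A)$. End blocks are not plain.

We always have $w_A\ge u(e_A)/2$, and $w_A\ge(u(e_A)+\tau)/2$ if $A$ is not plain. Every active edge is some $e_A$. By integration over $h$, it suffices to prove the following. If exactly $m\ge1$ edges have $u_e\ge\sigma$ and $\tilde c_e\ge h$, then at least $\sigma m/4$ top blocks are not plain.

Divide $V$ into *segments* along the boundary cuts $C_e$ with $\tilde c_e\ge h$. Every segment except the first contains a top block, namely a block closest to the root. A plain top block is a whole segment, because $e_A$ is the earlier of the two edges that define its boundary cuts.

Each of the $m$ edges joins two different segments. A segment is incident with at most $2/\sigma$ of them, since $u(C_e)\le1$. Their parent ends therefore lie in at least $\sigma m/2$ segments. None of these segments is a plain block, and neither is the last segment. Discarding the first segment leaves at least $\max\{1,\sigma m/2-1\}\ge\sigma m/4$ segments, each with a top block that is not plain. □

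**Theorem 7.** For $0\le\tau<\sigma\le1$, Algorithm 1 returns a solution $P$ with
$$\mathbb E[c(P)]\le\frac32\mathrm{LP}+\frac12\sum_{u_e\le\tau}c_eu_e-\frac{\tau\sigma}8\sum_{u_e\ge\sigma}c_e.$$
In particular, $\tau=0$ gives $\mathbb E[c(P)]\le\frac32\mathrm{LP}$.

*Proof.* The expected costs of $F$ and $J$ are at most $\sum_{e\notin O}c_ex_e$ and $(c(x)+c(u))/2$. Required edges outside $O$ lie in $F$. A required edge $e\in O$ is missing with probability $1-y_e/2$, so doubling it costs $(1-u_e)c_e$ in expectation. The rest of Step 4 costs $2\kappa(F\cup J)$.

Add these bounds and apply Lemmas 5 and 6. Each active required edge is left with a saving of $u_ec_e/2$, which is at least $\tau\sigma c_e/8$ if $u_e\ge\sigma$. □

**Corollary 8.** Let $0<\sigma\le1$. If $c(u)\ge2\sigma\mathrm{LP}$, then some $\tau$ gives $\mathbb E[c(P)]\le\left(\frac32-\frac{\sigma^3}{16}e^{-8/\sigma^2}\right)\mathrm{LP}$.

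*Proof.* Scale to $\mathrm{LP}=1$. Lemma 3 gives $\sum_{u_e\ge\sigma}c_e\ge c(u)-\sigma\ge\sigma$. For $f(\tau)=\sum_{u_e\le\tau}c_eu_e$, it also gives $\int_0^\infty f(\tau)\tau^{-2}\,d\tau\le1$. Hence some $\tau\in[\sigma e^{-8/\sigma^2},\sigma)$ has $f(\tau)\le\sigma^2\tau/8$. By Theorem 7, the saving is at least $\sigma^2\tau/16$. □

There are only polynomially many possible sets of active edges, so we can try them all.

## 4. A tighter approximation ratio

The next theorem deals with a cheap raise. It involves neither required edges nor the triangle inequality.

**Theorem 9.** For every fixed $\zeta\in(0,\frac12]$ there are $\nu>0$ and a randomized polynomial-time algorithm with the following property. The input is a graph with costs $c\ge0$, an edge $st$, a point $x$ of the spanning tree polytope, and a vector $y\ge x$ of value at least 2 on every cut. If $c(y)>0$ and $c(st)\le(\frac12-\zeta)c(y)$, the output is a tour of expected cost at most $(\frac32-\nu)c(y)$.

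### 4.1. Cost classes and the hierarchy

We may raise all costs slightly to make them positive, at the price of halving $\zeta$ and $\nu$. Scale to $c(y)=1$ and write $d(U)=y(\delta(U))$. Let $\eta$ be $\zeta$ times a sufficiently small absolute constant, and put
$$\alpha=\eta^2,\qquad\theta=\alpha^5,\qquad\gamma=\theta^9,\qquad\nu=\gamma^6.$$
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

If a minimum spanning tree costs at most $1-\nu$, we add a parity correction using $y/2$ and are done. Assume from now on that it costs more.

Let $N(h)$ be the number of components formed by the edges of cost at most $h$. The function $\rho(h)=y(\{e:c_e>h\})-(N(h)-1)$ is nonnegative. Its integral is $c(y)$ minus the cost of a minimum spanning tree, so it is at most $\nu$. Put $h_i=\omega(1+\gamma)^i$ for $i\in\mathbb Z$, and $\rho_i=\rho(h_i)$. By averaging over $\ln\omega$, we can choose $\omega\in[1,1+\gamma)$ so that
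$$\Delta:=\sum_ih_i\rho_i\le2\nu/\gamma=2\gamma^5.$$
It suffices to try $\omega=1$ and the values for which some $h_i$ is an edge cost.

The *class* $E_i$ consists of the edges with cost in $(h_{i-1},h_i]$. Let $E_{>i}$ be the union of the higher classes. The components formed by the classes up to $i$ are *clusters*. They form a partition $\mathcal P_i$ with $N_i$ parts. Put $n_i=N_{i-1}-N_i$. We have
$$1-\nu\le\sum_ih_in_i\le1+\gamma,\qquad h_j=\gamma\sum_{i<j}h_i,\tag3$$
$$(y-x)(E_{>i})\le\rho_i,\qquad y(E_i)\le n_i+\rho_{i-1}.\tag4$$
If $N_i\ge2$, then
$$\sum_{W\in\mathcal P_i}\bigl(d(W)-2+2y(E(W)\cap E_{>i})\bigr)=2\rho_i-2.\tag5$$
The summands are nonnegative, so $\rho_i\ge1$ in this case.

We pass from $\mathcal P_{i-1}$ to $\mathcal P_i$ by $n_i$ merges of two sets. Each merged set is a *node* of class $i$, and the two sets are its *sides*. Its *bundle* is the set of class-$i$ edges between the sides.

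First merge pairs whose bundle has $y$-value above $1-\theta$, for as long as possible. These nodes and bundles are *heavy*, and the resulting sets are the *pieces* of class $i$. Then finish by arbitrary merges with nonempty bundles. These nodes are *light*, and their number is $l_i$.

The single vertices and the nodes form a laminar family, the *hierarchy*. Choosing one edge from each bundle gives a spanning tree of cost at most $1+\gamma$. This tree is connected on every set of the hierarchy.

**Lemma 10.** Let $S$ be a spanning tree, and let $\mathcal M$ be a family of vertex sets avoiding $s$ and $t$. For $M\in\mathcal M$, let $\Psi_M\subseteq\delta(M)$ and $e_M\in S\cap\Psi_M$, with the edges $e_M$ distinct. Put $F=S\setminus\{e_M:M\in\mathcal M\}$. Suppose that every $|F\cap\delta(M)|$ is odd, and that adding an arbitrary edge of each $\Psi_M$ to $F$ gives a connected graph. Then one can sample a tour of expected cost at most
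$$c(S)+\frac12-\sum_{M\in\mathcal M}c(e_M)\bigl(1-y(\delta(M)\setminus\Psi_M)\bigr).$$

*Proof.* Sample a parity correction $J$ for $F$ from $y/2$ by (F1). It must meet $\delta(M)$, so it misses $\Psi_M$ with probability at most $y(\delta(M)\setminus\Psi_M)/2$. Whenever it does, add two copies of $e_M$. □

### 4.2. Many light nodes

**Lemma 11.** If $\sum_ih_il_i\ge\theta$, one can sample a tour of expected cost at most $\frac32-\gamma^3$.

*Proof.* **Finding leaves.** Fix $i$ and a cluster $W\in\mathcal P_i$ consisting of $k\ge2$ pieces. Let $\Gamma$ be the connected simple graph on these pieces defined by the class-$i$ edges. The class-$i$ edges between two pieces have value at most $1-\theta$.

For a piece $U$ put $o(U)=y(\delta(U)\cap E_{>i})$, and put $\xi_W=\max\{0,\sum_Uo(U)-2\}$. Then $\sum_W\xi_W\le2\rho_i$. This follows from (5), or from the definition of $\rho_i$ if $W=V$.

We claim that some spanning tree of $\Gamma$ has at least
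$$\theta k/56-9\xi_W/\theta^2\tag6$$
leaves $M$ with $o(M)\le\frac34$.

A piece with at most two neighbors has $o(U)\ge2\theta$. Attach to each such piece three new vertices forming a $K_4$ with it, and apply (F4). Discard the new vertices, and ignore the leaves with $o>\frac34$. At least $k/4-3(2+\xi_W)/\theta$ leaves remain. This proves the claim if $\xi_W\ge\theta$ or $k\ge56/\theta$.

Otherwise one leaf suffices. The graph $\Gamma$ is not a path, since both ends of a path would have $o\ge1+\theta$. So it has at least three vertices that are not cut vertices. One of them has $o\le(2+\theta)/3\le\frac34$, and it is a leaf of some spanning tree. This proves the claim.

Call these leaves *candidates* and the other pieces the *trunk*. If $k=2$, then (6) is negative and we take no candidates. Thus the trunk is nonempty and connected. List the trunk first and then the candidates, so that every piece but the first has an earlier neighbor in the trunk.

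A candidate $M$ is *inner* if $o(M)<\theta/4$, and *outer* otherwise. The *tail* of an inner candidate is the longest final part of its list of neighbors whose class-$i$ edges to $M$ have value at most $1-\theta/4-o(M)$. By maximality, this value exceeds $\theta/2$. The tail of an outer candidate is empty. In both cases the remaining neighbors form the *head*. The edges of $\delta(M)$ other than class-$i$ edges to the head have value at most $1-\theta/4$.

**A tree inside $W$.** Mark each candidate independently with probability $p=\theta^4$. Each marked inner candidate $M$ picks a class-$i$ edge $f_M$ to its tail, with probability proportional to $y$. Its *target* is the cluster of $\mathcal P_{i-1}$ at the other end of $f_M$.

Accept a marked candidate $M$ if both of the following hold.

* Its class-$i$ edges to marked pieces have value at most $\theta/8$.
* If $M$ is inner, its target lies in an unmarked piece and is not the target of another marked candidate.

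We estimate the rejections, conditioning on $M$ being marked. By Markov's inequality, the first condition fails with probability at most $8p\,y(\delta(M)\cap E_i)/\theta$. The target lies in a marked piece with probability at most $p$. A target $v$ with $d(v)\le3$ is picked by another candidate with probability at most $6p/\theta$. By (5), the clusters $v\in\mathcal P_{i-1}$ with $d(v)>3$ have total degree at most $6\rho_{i-1}$. The probabilities of picking one of them therefore sum to at most $12\rho_{i-1}/\theta$.

There are at most $2n_i$ candidates in class $i$. By (4) and (6), the expected number accepted is at least
$$\theta^4\bigl(\theta l_i/56-O(\theta^3)n_i\bigr)-O(\rho_i+\rho_{i-1}).\tag7$$

For accepted $M$, let $\Psi_M$ be the set of class-$i$ edges to unmarked pieces of its head. Then $y(\delta(M)\setminus\Psi_M)\le1-\theta/8$. Contract the clusters of $\mathcal P_{i-1}$, and build a class-$i$ spanning tree of $W$ as follows.

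* Span each accepted $M$ by a tree. Add an edge $e_M\in\Psi_M$, and add $f_M$ if $M$ is inner.
* If a piece contains targets of accepted candidates, span it by a forest with one tree for each of these targets.
* Span every other piece by a tree. Unless it is the first piece, join it to an earlier piece of the trunk.

This graph is connected for every choice of the edges $e_M\in\Psi_M$. To see this, go through the pieces that are not accepted in their order, and use the fact that heads precede tails. The only edges of the tree in $\delta(M)$ are $e_M$ and, for inner $M$, $f_M$.

**Combining the classes.** Put $k_1=\lceil\gamma^{-2}\rceil$. Select all classes in a uniformly random residue class modulo $k_1$, and use the trees above in these classes.

Independently sample a tree $S_0$ from $x$ by (F3). Put $a_j=|S_0\cap E_{>j}|-(N_j-1)$. Then $a_j\ge0$, $\mathbb E[a_j]\le\rho_j$, and $|S_0\cap E_j|=n_j+a_{j-1}-a_j$.

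In an unselected class $j$, take a maximal subset of $S_0\cap E_j$ that is a forest after contracting $\mathcal P_{j-1}$. Complete it with class-$j$ edges to connect the clusters of $\mathcal P_j$. The edges of $S_0$ of class at most $j$ form $N_j+a_j$ components, so we add at most $a_j$ edges and drop at most $a_{j-1}$.

Let $S$ be the resulting spanning tree. A selected class $j$ costs at most $\gamma h_jn_j+h_ja_j$ more in $S$ than in $S_0$. Hence
$$\mathbb E[c(S)]\le1+\Delta+O(\gamma/k_1).$$

Consider an accepted $M$ of a selected class $i$. Disregard it if it contains $s$ or $t$, or if $(y-x)(\delta(M)\cap E_{>i})>\theta/8$. By (4) and (5), this excludes $O(\rho_{i-1}+\rho_i/\theta)$ candidates.

Let $X=|S_0\cap\delta(M)\cap E_{>i}|$ and $\mu=\mathbb E[X]$. Call $M$ *successful* if it is inner and $X=0$, or if it is outer and $X=1$. In the first case the probability is at least $1-\theta/4$. In the second case $\theta/8\le\mu\le\frac34$, and (F3) gives
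$$\Pr[X=1]\ge\mathbb E[X-X(X-1)]\ge\mu-\mu^2\ge\theta/32.$$

A successful $M$ is *spoiled* if $\delta(M)$ contains an edge of a class $j>i$ that either lies in $S\triangle S_0$, or lies in $S$ with $j$ selected. Class $j$ has at most $a_j+a_{j-1}$ such edges, and at most $2n_j$ more if it is selected. Each edge spoils at most two candidates per class. The thresholds of consecutive selected classes differ by a factor of at least $1/\gamma$. By (3), the expected sum of $h_i$ over all spoiled candidates is thus $O(\Delta/\gamma+\gamma/k_1)$.

Apply Lemma 10 to the successful, unspoiled candidates. Each has exactly one edge of $F$ in its cut, and the connectivity condition holds class by class. Each saves at least $h_{i-1}\theta/8$. By (7) and $\sum h_il_i\ge\theta$, the expected cost is at most
$$\frac32-\frac{\Omega(\theta^8)-O(\gamma)}{k_1}+O(\Delta/\gamma)\le\frac32-\gamma^3.\qquad□$$

### 4.3. Many clusters that are not links

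**Definition 12.** A set $K$ of the hierarchy is a *link* for two distinct heavy bundles $B,B'$ if $d(K)\le2+\alpha$, both bundles have value at most $1+\alpha$, and each has value at least $1-\alpha$ in $\delta(K)$.

A link determines its two bundles and lies within one side of each of their nodes. Let $b_i$ be the number of clusters in $\mathcal P_i$ that are not links, with $b_i=0$ if $N_i=1$.

**Lemma 13.** Suppose $\sum_ih_il_i<\theta$. Then either $\gamma\sum_ih_ib_i=O(\alpha)$, or one can sample a tour of expected cost at most $\frac32-\theta^2$.

*Proof.* Call a node *regular* if it is heavy and its bundle has value at most $1+\alpha/10$. By (4), class $j$ has $O((l_j+\theta n_j+\rho_{j-1})/\alpha)$ irregular nodes. The same bound holds for the value of the class-$j$ edges outside regular bundles.

Choose $k_2$ with $1/\theta\le(1+\gamma)^{k_2}\le2/\theta$. At scale $i$, a node and the edges of its bundle are *usable* if the node is regular and its class is in $(i,i+k_2]$. Let $m_i$ be the number of unusable nodes of class above $i$, plus the value of all other edges than usable ones in $E_{>i}$. By (3),
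$$\gamma\sum_ih_im_i=O(\theta/\alpha),\tag8$$
where the classes above $i+k_2$ contribute $O(\theta)$.

A cluster $v\in\mathcal P_i$ is *twisted* if all of the following hold:

* it is not a link and contains neither $s$ nor $t$;
* $d(v)\le2+\alpha/10$;
* its parent node is usable;
* the unusable edges of $\delta(v)$ have value at most $\alpha/10$.

Let $t_i$ count the twisted clusters. By (5), $b_i\le t_i+O((m_i+\rho_i)/\alpha)$. If $\gamma\sum h_it_i<\alpha$, the first alternative follows from (8). Assume therefore that $\gamma\sum h_it_i\ge\alpha$.

Let $v$ be twisted, and let $B_1,B_2,\dots$ be the bundles of its usable ancestors, from bottom to top. Put
$$\beta_j=y(B_j\cap\delta(v)),\qquad\varphi_j=d(v)-\sum_{r<j}\beta_r.$$
We have $B_1\subseteq\delta(v)$ and $1-\theta<\beta_1\le1+\alpha/10$. Since $v$ is not a link, $\beta_j<1-\alpha$ for all $j\ge2$.

Call $j$ *late* if $\varphi_j\le1-\alpha/4$. The sequence $\varphi_2,\varphi_3,\dots$ starts above this threshold and decreases in steps smaller than $1-\alpha$. Its first value at or below the threshold therefore exceeds $3\alpha/4$. After subtracting the unusable edges, we get $\sum_{j\text{ late}}\beta_j\ge\alpha/2$.

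Form $S$ by choosing one edge independently from each bundle, proportionally to $y$ for heavy bundles and arbitrarily for light ones. For $j\ge2$, the edge of $B_j$ lies in $\delta(v)$ with probability $q_j\le1-\alpha/2$, and $\sum_{j\ge2}q_j\le1.1$. At most one $q_j$ exceeds $0.6$, so $\prod_{j\ge2}(1-q_j)=\Omega(\alpha)$. Thus with probability $\Omega(\alpha^2)$ exactly one of these edges lies in $\delta(v)$, and its index is late.

Call $v$ *ready* if $S\cap\delta(v)$ consists of the edge $e_v\in B_1$ and one edge $f_v\in B_j$ with $j$ late. The edges of unusable nodes meet at most $2m_i$ clusters. Hence the expected number of ready clusters is at least $\Omega(\alpha^2)t_i-2m_i$.

Select the scales $i$ in a uniformly random residue class modulo $k_2$. At each selected scale, mark the clusters of $\mathcal P_i$ independently with probability $\alpha/100$. Accept a marked ready cluster $v$ if the other ends of $e_v$ and $f_v$ lie in unmarked clusters, and its edges to marked clusters have value at most $\alpha/8$. By Markov's inequality, a ready cluster is accepted with probability at least $\alpha/200$.

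For accepted $v$ with $f_v\in B_j$, let $\Psi_v$ consist of the edges of $B_1\cup\dots\cup B_{j-1}$ from $v$ to unmarked clusters. Then $e_v\in\Psi_v$ and $y(\delta(v)\setminus\Psi_v)\le1-\alpha/8$. After all edges $e_v$ are deleted, $f_v$ is the only edge left in $\delta(v)$.

It remains to check connectivity when each $e_v$ is replaced by an arbitrary $g_v\in\Psi_v$. Fix a selected scale $i$, and assume inductively that the clusters of $\mathcal P_i$ are connected. For a node $X$ of class in $(i,i+k_2]$, obtain $X^\circ$ from $X$ by removing the accepted clusters $v$ whose edge $f_v$ belongs to a node strictly above $X$. For a cluster that is not accepted, put $X^\circ=X$. We show by induction that $X^\circ$ is connected. Let $X_1,X_2$ be the sides of $X$.

* If $X_1$ is an accepted cluster, then $X_2$ is not, and $X^\circ=X_2^\circ$. The case of an accepted $X_2$ is symmetric.
* Otherwise consider the end in $X_r$ of the tree edge of $X$, for $r=1,2$. Either it lies in $X_r^\circ$, or it lies in an accepted cluster $v$ and the edge is $f_v$. In the latter case $g_v$ joins $v$ to $X_r^\circ$. So $X^\circ$ is connected.

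Nothing is removed from the clusters of $\mathcal P_{i+k_2}$, which completes the induction.

Lemma 10 now applies, and each accepted cluster saves at least $h_i\alpha/8$. Since $\gamma k_2=O(\log(1/\theta))$, (8) shows that the expected saving is at least
$$\frac{\Omega(\alpha^2)}{\gamma k_2}\bigl(\Omega(\alpha^3)-O(\theta/\alpha)\bigr)=\Omega\!\left(\frac{\theta}{\log(1/\theta)}\right).$$
As $c(S)\le1+\gamma$, the second alternative holds. □

### 4.4. Almost all clusters are links

**Lemma 14.** If $\gamma\sum_ih_ib_i=O(\alpha)$, one can sample a tour of expected cost at most $\frac32-\nu$.

*Proof.* We sample a tree whose fundamental cuts of value at most $2+\eta$ can be covered at expected cost $O(\eta)$.

**Anchors and cores.** Call a node and its bundle *clean* if each side contains a link for that bundle. A link in $\mathcal P_i$ serves two of the $2(N_i-1)$ sides of nodes of class above $i$. Two disjoint links cannot serve the same side, since each takes more than half of the bundle. So at most $2b_i$ nodes of class above $i$ are unclean. By (3), the sum of the class thresholds $h_j$ of the unclean nodes is $O(\alpha)$.

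The links for a clean bundle $B$ on one side form a chain. Its smallest member is an *anchor* of $B$. The *core* $B^\circ$ consists of the edges of $B$ that join its two anchors, and $y(B^\circ)\ge1-3\alpha$.

Let $y'$ be the restriction of $y$ to the edges in no core. By (3), the cores contribute $1-O(\alpha)$ to $c(y)$. Hence $c(y')=O(\alpha)$.

Each anchor $K$ belongs to one or two clean bundles. Let $Z_K\subseteq\delta(K)$ be the union of their cores. Form a multigraph on the clean bundles with one edge for every shared anchor.

This multigraph is a forest. Indeed, suppose it has a cycle, and take an inclusion-maximal node $X$ on it. The two neighbors of $X$ on the cycle lie in different sides of $X$. Consecutive nodes of the cycle intersect and are therefore nested. So the rest of the cycle cannot pass from one side of $X$ to the other without reaching a node containing $X$, a contradiction.

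**Sampling the tree.** For an anchor $K$, put
$$\mathcal D_K=\{D\subseteq K:\ d(D)\le2+\eta,\ \ y(Z_K\cap\delta(D))\ge1-5\eta\}.$$
For distinct minimal members $D,D'$, the identity
$$d(D)+d(D')=d(D\setminus D')+d(D'\setminus D)+2y\bigl(D\cap D',\,V\setminus(D\cup D')\bigr)$$
shows that $y(Z_K\cap\delta(D)\cap\delta(D'))\le\eta$. Hence there is at most one minimal member if $K$ anchors one bundle, and there are at most two if it anchors two.

We choose one edge from each core, with probability proportional to $y$. Say that $K$ *fails* if for some $D\in\mathcal D_K$ none of the chosen edges of $Z_K$ lies in $\delta(D)$. Only minimal members $D$ need to be considered. If $K$ anchors one bundle, it fails with probability at most $6\eta$.

If $K$ anchors two bundles, let $D$ and $D'$ be the minimal members, ignoring any that does not exist. Lay out the first core on $[0,1]$, with lengths proportional to $y$, putting the edges of $\delta(D)$ first and those of $\delta(D')\setminus\delta(D)$ last. Lay out the second core with these two groups in the opposite order. Choose both edges using one uniform point of $[0,1]$. Then $D$ is missed with probability at most $6\eta$, and $D'$ with probability at most $7\eta$.

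Since the shared anchors form a forest, all these couplings can be realized together by successive conditional sampling. They can be computed by (F5). Add an arbitrary edge from each unclean bundle, and call the resulting tree $S$. Let $S_{\rm u}$ be the set of these additional edges, and define
$$z=\frac{y'}{\eta}+\chi_{S_{\rm u}}+2\sum_{K\text{ fails}}y|_{Z_K}.$$
Each core lies in two sets $Z_K$, so $\mathbb E[c(z)]=O(\eta)$.

**Covering the small fundamental cuts.** We claim that $z(\delta(D))\ge1$ whenever $S\cap\delta(D)=\{e\}$ and $d(D)\le2+\eta$. We may assume that $y'(\delta(D))<\eta$ and that $e$ lies in a clean bundle $B_0$. Note that $B_0\subseteq\delta(D)$. Also, a set of the hierarchy is split by $D$ exactly if it contains both ends of $e$.

Let $\mathcal A$ be the set of clean bundles other than $B_0$ whose cores meet $\delta(D)$. Their cores have value at least $2-(1+\alpha)-\eta\ge1-2\eta$ in $\delta(D)$.

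Every $B\in\mathcal A$ has an anchor $K_B$ that is split by $D$. Otherwise its whole core, including its tree edge, would lie in $\delta(D)$. These anchors all contain the node of $B_0$, so they form a chain. Let $\mathcal A_1$ consist of the bundles for which $K_B$ contains $D$ or $V\setminus D$.

Suppose $\mathcal A\ne\mathcal A_1$, and let $K'$ be the largest $K_B$ with $B\in\mathcal A\setminus\mathcal A_1$. The sets $D\setminus K'$ and $V\setminus(D\cup K')$ are nonempty. The edges between them therefore have value at least $(4-d(K'))/2\ge1-\alpha/2$. These edges lie in $\delta(D)$. They belong neither to $B_0$ nor to the cores of $\mathcal A\setminus\mathcal A_1$, all of whose edges have an end in $K'$. Thus those cores have value at most
$$2+\eta-(1-\alpha/2)-(1-\theta)\le2\eta$$
in $\delta(D)$. In every case, the cores of $\mathcal A_1$ have value at least $1-4\eta$ in $\delta(D)$.

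Choose $B\in\mathcal A_1$ with $K=K_B$ smallest. After complementing $D$ if necessary, $D\subseteq K$. Every core edge of $\mathcal A_1$ in $\delta(D)$ leaves an anchor containing $K$, and so lies in $\delta(K)$.

Let $B'$ be the second bundle of the link $K$. The edges of $\delta(K)$ outside $B\cup B'$ have value at most $3\alpha\le\eta$. If $B'\in\mathcal A_1$, then $K\subseteq K_{B'}$, and the minimality of anchors gives $K_{B'}=K$. Therefore $y(Z_K\cap\delta(D))\ge1-5\eta$, that is, $D\in\mathcal D_K$.

The only tree edge in $\delta(D)$ lies inside $K$, so $K$ fails. This gives $z(\delta(D))\ge2(1-5\eta)\ge1$ and proves the claim.

**Parity correction.** With $\lambda=\eta/2$, consider the vector
$$(1-\lambda)\frac y2+\frac\lambda3\bigl(\chi_S+\chi_{st}+2z\bigr).$$
A parity correction for $S$ must cross the cuts that $S+st$ crosses an odd number of times. If this number is at least 3, the vector has value at least 1 on the cut. If the number is 1, the cut is a fundamental cut $\delta(D)$ of $S$. For $d(D)\le2+\eta$, the claim gives value at least 1. For $d(D)>2+\eta$, the value is at least $(1-\lambda)(1+\eta/2)+\lambda/3\ge1$.

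By (F1), $S$ together with a cheapest parity correction has expected cost at most
$$\frac32+O(\gamma)-\lambda\left(\frac16-\frac{c(st)}3-O(\eta)\right)\le\frac32+O(\gamma)-\frac\eta2\left(\frac\zeta3-O(\eta)\right)\le\frac32-\nu.\qquad□$$

*Proof of Theorem 9.* A cheap minimum spanning tree was handled in Section 4.1. Lemmas 11, 13 and 14 cover all other cases. The quantities that distinguish the cases, and all the constructions, are computable in polynomial time. □

Taking $t$ to be a copy of $s$, Theorem 9 also implies the qualitative result of [6] for cycles, with a much smaller constant.

### 4.5. The main theorem

**Theorem 15.** For every fixed $\zeta>0$ there are $\varepsilon>0$ and a randomized polynomial-time algorithm for GTSPP whose output $P$ satisfies $\mathbb E[c(P)]\le\frac32\mathrm{LP}$ on every instance, and
$$\mathbb E[c(P)]\le\left(\frac32-\varepsilon\right)\mathrm{LP}\qquad\text{whenever}\quad\left|c(s,t)-\frac{\mathrm{LP}}2\right|\ge\zeta\,\mathrm{LP}.$$

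*Proof.* We may assume $\zeta\le\frac12$. If $\mathrm{LP}=0$ or the distance condition fails, use Theorem 7 with $\tau=0$.

If $c(s,t)\ge(\frac12+\zeta)\mathrm{LP}$, take a cheapest spanning tree containing $E'$ and double its edges off the $s$-$t$ path. This tour costs at most $2\mathrm{LP}-c(s,t)\le(\frac32-\zeta)\mathrm{LP}$, and Lemma 2 applies.

Now let $c(s,t)\le(\frac12-\zeta)\mathrm{LP}$. Take $\nu$ from Theorem 9 and put $\sigma=\nu/12$. If $c(u)\ge2\sigma\mathrm{LP}$, apply Corollary 8.

Otherwise $c(y)\le(1+\nu/6)\mathrm{LP}$. As in [8, 11], subdivide each required edge into $\lceil8/\nu\rceil$ parts of equal cost, giving each part the values $x_e$ and $y_e$. Since $x_e=1\le y_e$, the hypotheses of Theorem 9 still hold. Apply that theorem.

In the resulting tour, all parts of one required edge have multiplicities of the same parity. By connectivity, at most one part is missing. Add two copies of each missing part, at total cost at most $\nu c(E')/4\le\nu\mathrm{LP}/4$. Then replace each subdivided edge by one or two copies of the original, according to its parity. Lemma 2 yields a solution of expected cost at most
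$$\left(\frac32-\nu\right)\left(1+\frac\nu6\right)\mathrm{LP}+\frac\nu4\mathrm{LP}\le\left(\frac32-\frac\nu2\right)\mathrm{LP}.\qquad□$$

A small version of the standard path TSP example shows that the exception is necessary. Place $s,a,b$ at one point and $t,a',b'$ at another point at distance 1, and require $aa'$ and $bb'$. Give these two edges value 1, and give value $\frac12$ to the edges of the triangles $sab$ and $ta'b'$. This vector is feasible for (1), so $\mathrm{LP}=2=2c(s,t)$. Every solution passes between the two points an odd number of times and at least twice, so it costs at least 3.

## 5. Conclusion

The relaxation (1) can be rounded within the optimal factor $\frac32$. Along any sequence of instances whose integrality ratio tends to $\frac32$, the quotient $c(s,t)/\mathrm{LP}$ must tend to $\frac12$. For small $\zeta$, our proof gives only $\varepsilon(\zeta)\ge\exp(-\zeta^{-O(1)})$. It remains open whether the saving is linear in $\zeta$ for $c(s,t)<\mathrm{LP}/2$, as it is on the other side.
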